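\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of the criterion for three critical points\\
in the bivariate correlation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The likelihood equation for the correlation of two standard Gaussian variables
is a cubic. Am\'endola and Zwiernik determined when it has three roots in
$(-1,1)$ by following the roots through the chambers of its discriminant. We
deduce their theorem from a single rearrangement of the equation and the
triangle inequality. We also give short proofs of their convexity criterion
and of their degree formulas for the entropy loss and the symmetrized Stein's
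loss in the equicorrelation model. The two criteria extend to equicorrelation
matrices of every size.
\end{abstract}

\section{Introduction}

Estimating a Gaussian correlation when the variances are known is a standard
example of a likelihood equation with several solutions. The equation is a
cubic, and only its roots in $(-1,1)$ give positive definite matrices. The
problem was studied by Madansky \cite{Mad} and appears in
\cite[Example~18.3]{KS}, \cite[Example~2.38]{BNC} and \cite[Section~2.1]{SWY}.
Two facts are classical: a sign change produces one root in $(-1,1)$, and the
discriminant decides how many roots are real.

Am\'endola and Zwiernik \cite[Theorem~3.1]{AZ} showed that there are three
roots in $(-1,1)$ exactly when the discriminant is positive and the average
sample variance is less than $\frac12$. Their argument starts from a plot of the
discriminant, a quartic curve that cuts the cone of data into four chambers.
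They find the four points where this curve meets the sides of the cone, compute
the double root at each, and carry this information along the curve and into
the chambers by continuity. We know of no other proof. The same case
distinction is used by Alexandr and Ho\c{s}ten \cite[Section~5.1]{AH} to
describe the logarithmic Voronoi cells of the model.

In this paper we prove the criterion in a few lines (Theorem~\ref{th:main}). We
write the equation as $h(\rho)=b$, where $b$ is the sample covariance. If the
average sample variance is at least $\frac12$, then $h$ is increasing on
$(-1,1)$. If it is at most $1$, then the triangle inequality puts every real
root in $(-1,1)$. No chambers, boundary points or continuity of roots are
needed, and the formula for the discriminant is never used. Solving for one
data coordinate also proves the convexity criterion \cite[Theorem~3.2]{AZ},
whose original proof examines a sextic curve (Theorem~\ref{th:convex}).

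For equicorrelation matrices of size $n$, we first recover the algebraic degrees
of \cite[Theorem~5.4]{AZ} (Theorem~\ref{th:degrees}). We then prove a criterion
for three positive definite critical points (Theorem~\ref{th:equi}), a situation
that \cite[Section~5.2]{AZ} describes through a figure. We also find the exact
region of convexity (Theorem~\ref{th:equiconvex}), for which
\cite[Section~5.3]{AZ} gives a sufficient condition derived from \cite{ZUR}.

Solving an equation for a parameter that enters linearly is an old device. The
data with a prescribed critical point form a line, as is familiar for curved
exponential families \cite{Efr}; for the present model these lines appear in
\cite[Section~6]{AZ} and \cite{AH}. Our contribution to the main theorem is the
pair of estimates that replaces the chamber analysis. No result of the cited
works is used in the proofs.

Section~\ref{sec:losses} fixes notation. Section~\ref{sec:bivariate} treats the
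bivariate model and contains the main proof. Section~\ref{sec:equi} deals with
general $n$, and Section~\ref{sec:further} explains the matrix identity behind
the argument.

\section{Two loss functions}\label{sec:losses}

Fix a positive definite $n\times n$ matrix $S$, where $n\ge2$. Let $a$ be the
average of its diagonal entries and $b$ the average of its off-diagonal entries.
Following \cite{AZ}, the \emph{entropy loss} and the \emph{symmetrized Stein's
loss} of $\Sigma$ are
$$
\ell=\tr(S\Sigma^{-1})-\log\det(S\Sigma^{-1})-n,\qquad
L=\tfrac12\big(\tr(S\Sigma^{-1})+\tr(\Sigma S^{-1})\big)-n.
$$
Minimizing $\ell$ is the same as maximizing the Gaussian likelihood.

Until Section~\ref{sec:further} we take
$\Sigma=(1-\rho)I_n+\rho\mathbf 1\mathbf 1^T$, so that $\ell'$ and $L'$ are
rational functions of $\rho$. A \emph{critical point} is a complex zero of the
derivative at which $\Sigma$ is invertible. It is \emph{positive definite} if
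$\Sigma$ is real and positive definite. Critical points are counted without
multiplicity. Their numbers for $\ell$ and $L$, when $S$ is generic, are the
\emph{ML degree} and the \emph{SSL degree}.

Recall that a real cubic has three distinct real roots if and only if its
discriminant is positive.

\section{The bivariate correlation model}\label{sec:bivariate}

Let $n=2$. Then $\Sigma$ is positive definite for $-1<\rho<1$. Evaluating the
quadratic form of $S$ at $(1,\pm1)$ shows that $|b|<a$. Up to an additive
constant,
$$
\ell(\rho)=\log(1-\rho^2)+\frac{2(a-b\rho)}{1-\rho^2}.
$$

\subsection{Critical points of the entropy loss}

Differentiating gives $\ell'=2f/(1-\rho^2)^2$, where
$$
f(\rho)=\rho^3-b\rho^2+(2a-1)\rho-b.
$$
Write $\Delta_f$ for the discriminant of this cubic.

\begin{thm}[{\cite[Theorem~3.1]{AZ}}]\label{th:main}
The bivariate entropy loss always has a positive definite critical point. It has
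three of them exactly when $\Delta_f>0$ and $a<\frac12$.
\end{thm}

\begin{proof}
For real $\rho$, dividing by $1+\rho^2$ turns $f(\rho)=0$ into $h(\rho)=b$, where
\begin{equation}\label{eq:h}
h(\rho)\;=\;(\rho^2+2a-1)\cdot\frac{\rho}{1+\rho^2}
\;=\;\rho-(1-a)\,\frac{2\rho}{1+\rho^2}.
\end{equation}
Since $h(\pm1)=\pm a$ and $|b|<a$, there is a root in $(-1,1)$.

Suppose $a\ge\frac12$. Both factors in the first expression for $h$ are
nonnegative and strictly increasing on $[0,1]$. Being odd, $h$ is therefore
strictly increasing on $[-1,1]$, and the root in $(-1,1)$ is unique.

Suppose $a<\frac12$. By the second expression and $2|\rho|\le1+\rho^2$, every
real root satisfies
$$
|\rho|\;\le\;|b|+(1-a)\;<\;1.
$$
So there are three roots in $(-1,1)$ exactly when there are three real roots,
that is, when $\Delta_f>0$.
\end{proof}

\begin{rem}
The proof also settles the degenerate case. A triple root $r$ would give
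$2a-1=3r^2\ge0$. Hence there are exactly two positive definite critical points
if and only if $\Delta_f=0$ and $a<\frac12$.
\end{rem}

\begin{rem}
To match the theorem with \cite[Figure~1]{AZ}, write
$$
-\tfrac14\Delta_f=b^4+(11-8a-a^2)b^2-(1-2a)^3.
$$
For $0<a\le\frac12$ this increases with $|b|$. So the set $\{\Delta_f>0\}$ misses
the line $a=\frac12$, and its slice at each height $a\in(0,\frac12)$ is an
interval around $b=0$. The region in Theorem~\ref{th:main} is thus a single
chamber of the cone $a>|b|$, the bottom one in that figure.
\end{rem}

\subsection{Convexity of the entropy loss}

A second differentiation gives $\ell''=2g/(1-\rho^2)^3$, where
$$
g(\rho)=\rho^4-2b\rho^3+6a\rho^2-6b\rho+2a-1.
$$
Let $\Gamma$ be the set of $(b,a)\in\RR^2$ for which $g$ has a multiple root in
$(-1,1)$. This part of the discriminant locus of $g$ is called its
\emph{central component} in \cite{AZ}.

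\begin{thm}[{cf.\ \cite[Theorem~3.2]{AZ}}]\label{th:convex}
The set $\Gamma$ is the graph $a=A(b)$ of a continuous function on $\RR$ with
$A(0)=\frac12$. The entropy loss is convex on $(-1,1)$ exactly when $(b,a)$ lies
on or above $\Gamma$.
\end{thm}

\begin{proof}
This time we solve for $a$. We have $g=2(1+3\rho^2)(a-\varphi_b)$ with
$$
\varphi_b(\rho)=\frac{1-\rho^4+2b\rho(3+\rho^2)}{2(1+3\rho^2)}.
$$
So $\ell$ is convex if and only if $a\ge\varphi_b$ on $(-1,1)$, and
$(b,a)\in\Gamma$ if and only if $a$ is a critical value of $\varphi_b$ on
$(-1,1)$. Now
$$
\varphi_b'(\rho)=\frac{3(1-\rho^2)^2}{(1+3\rho^2)^2}\,\big(b-B(\rho)\big),
\qquad B(\rho)=\frac{3\rho+2\rho^3+3\rho^5}{3(1-\rho^2)^2}.
$$
The function $B$ is odd, and on $[0,1)$ its numerator increases from $0$ while
its denominator decreases to $0$. Hence $B$ is an increasing homeomorphism from
$(-1,1)$ onto $\RR$. It follows that $\varphi_b$ has just one critical point in
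$(-1,1)$, namely $B^{-1}(b)$, and attains its maximum there. Both claims follow
with $A(b)=\varphi_b(B^{-1}(b))$.
\end{proof}

At $(b,a)=(0,\frac12)$ we have $g=\rho^2(\rho^2+3)$, so for nearby data any
multiple root is real and close to $0$. Thus $\Gamma$ is the only branch of the
discriminant locus through that point, and it is the blue curve in
\cite[Figure~2]{AZ}.

\section{Equicorrelation model}\label{sec:equi}

Now let $n\ge2$ be arbitrary, and put
$$
m=n-1,\qquad x=1+m\rho,\qquad y=1-\rho,\qquad u=a+mb,\qquad v=a-b.
$$
With the orthogonal projections $P=\frac1n\mathbf 1\mathbf 1^T$ and $Q=I_n-P$, of
ranks $1$ and $m$, we have $\Sigma=xP+yQ$. So $\Sigma$ is positive definite
exactly for $\rho$ in $J=(-\frac1m,1)$. Also $u=\tr(SP)$ and $mv=\tr(SQ)$ are
positive, which says that $b/a\in J$. Up to an additive constant,
\begin{equation}\label{eq:ell}
\ell(\rho)=\log x+\frac ux+m\Big(\log y+\frac vy\Big).
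\end{equation}
We will use the identities
\begin{equation}\label{eq:id}
x+my=n,\qquad x^2+my^2=n(1+m\rho^2),\qquad x^2-y^2=n\big(2\rho+(m-1)\rho^2\big).
\end{equation}

\subsection{Algebraic degrees}

Let $\bar d$ be the average off-diagonal entry of $S^{-1}$. When expanded, the
two polynomials below are those given in \cite{AZ}.

\begin{thm}[{\cite[Theorem~5.4]{AZ}}]\label{th:degrees}
The critical points of $\ell$ and of $L$ are, respectively, the roots of
\begin{align*}
f_n(\rho)&=(\rho-b)(1+m\rho^2)-(1-a)\big(2\rho+(m-1)\rho^2\big),\\
q_n(\rho)&=\bar d\,(1+m\rho)^2(1-\rho)^2+a\big(2\rho+(m-1)\rho^2\big)-b(1+m\rho^2).
\end{align*}
For every $n\ge2$ the ML degree is $3$ and the SSL degree is $4$.
\end{thm}

\begin{proof}
By \eqref{eq:id},
$$
nf_n=(x-u)y^2-(y-v)x^2,\qquad nq_n=n\bar d\,x^2y^2+vx^2-uy^2.
$$
As $u,v>0$, neither polynomial vanishes where $x=0$ or $y=0$. Differentiating
\eqref{eq:ell} and $2L=u/x+mv/y+nm\bar d\rho+\text{const}$ gives
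$$
\ell'=\frac{nm\,f_n}{x^2y^2},\qquad 2L'=\frac{nm\,q_n}{x^2y^2},
$$
which proves the first claim.

The leading coefficients and discriminants are rational functions of $S$. So it
remains to find, for each polynomial, one $S$ for which it has full degree and
simple roots. For $S=I_n$ we get $f_n=\rho(1+m\rho^2)$. For $q_n$, start from any
$S$ with $\bar d\ne0$ and put $R=u/x^2-v/y^2$. The critical equation for the data
$cS$, $c>0$, is $R(\rho)=n\bar d/c^2$. The nonconstant rational function $R$ has
finitely many critical values, so the roots are simple for all but finitely
many $c$.
\end{proof}

\subsection{Positive definite critical points}

The proof of Theorem~\ref{th:main} carries over, with a weighted mean in place
of the triangle inequality.

\begin{thm}\label{th:equi}
The cubic $f_n$ always has a root in $J$. If $a\ge1$, it has only one root in
$J$. If $a\le1$, all its real roots lie in $J$. Consequently, the entropy loss
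has three positive definite critical points exactly when the discriminant of
$f_n$ is positive and $a<1$.
\end{thm}

\begin{proof}
By \eqref{eq:id}, for real $\rho$ the equation $f_n(\rho)=0$ reads $h(\rho)=b$,
where
$$
h(\rho)=\rho-(1-a)T(\rho),\qquad T(\rho)=\frac{x^2-y^2}{x^2+my^2}.
$$
Here $T$ is the mean of $1$ and $-\frac1m$ with weights $x^2$ and $my^2$. Hence
$T$ maps $\RR$ into the closure $\overline J$ and fixes both endpoints of $J$. It
is increasing on $J$, since there the first weight increases and the second
decreases.

We have $h(-\frac1m)=-\frac am<b<a=h(1)$, so there is a root in $J$. If $a\ge1$,
then $h$ is strictly increasing on $J$. If $a\le1$, every real root satisfies
$$
\rho=a\cdot\frac ba+(1-a)\,T(\rho).
$$
This is a convex combination of $b/a\in J$ and $T(\rho)\in\overline J$ with
positive weight on the former, so $\rho\in J$.
\end{proof}

\begin{rem}
No threshold below $1$ works for all $n$. For $S=aI_n$ with a fixed
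$a\in(\frac12,1)$, the cubic $f_n=\rho\,(m\rho^2-(m-1)(1-a)\rho+2a-1)$ has three
distinct real roots once $n$ is large, and they lie in $J$ by the theorem.
\end{rem}

\subsection{Convexity}

For general $n$ the region of convexity is easiest to describe in the
coordinates $u,v$. For $t>0$ define
$$
U(t)=\frac{n}{6m}\left(\frac{2m}{1+mt}+\frac{m+t^{-2}}{(1+mt)^2}\right),\qquad
V(t)=\frac{nt\,(2+3mt+m^2t^3)}{6(1+mt)^2}.
$$
Each summand of $U$ is strictly decreasing, and $U$ runs from $\infty$ to $0$.

\begin{thm}\label{th:equiconvex}
Let $\tau>0$ be the unique solution of $U(\tau)=a+mb$. The entropy loss is convex
on $J$ if and only if $a-b\ge V(\tau)$.
\end{thm}

\begin{proof}
As $\rho$ runs through $J$, the ratio $t=y/x$ runs through $(0,\infty)$, and
$y=nt/(1+mt)$ by \eqref{eq:id}. From \eqref{eq:ell},
$$
\ell''=m^2\,\frac{2u-x}{x^3}+m\,\frac{2v-y}{y^3}=\frac{2m}{y^3}\big(v-\psi(t)\big),
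\qquad \psi(t)=\frac{nt(1+mt^2)}{2(1+mt)}-mut^3.
$$
So $\ell$ is convex if and only if $v\ge\psi$ on $(0,\infty)$. Since
$$
\psi'(t)=\frac{n(1+3mt^2+2m^2t^3)}{2(1+mt)^2}-3mut^2=3mt^2\big(U(t)-u\big),
$$
the maximum of $\psi$ is attained at $\tau$. Substituting $u=U(\tau)$ gives
$\psi(\tau)=V(\tau)$.
\end{proof}

\section{Further examples and open questions}\label{sec:further}

\paragraph{Models with a transitive symmetry}
The fraction $2\rho/(1+\rho^2)$ in \eqref{eq:h} is the correlation coefficient of
the matrix $\Sigma^2$. The following result shows why this square appears. It
applies, for example, to circulant correlation matrices.

\begin{prop}
Let $G$ be a transitive group of $n\times n$ permutation matrices, acting by
conjugation. Consider the entropy loss on the $G$-invariant symmetric matrices
with unit diagonal. If $a\le1$, every real critical point is positive definite.
If $a\ge1$, at most one critical point is positive definite.
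\end{prop}

\begin{proof}
Averaging $S$ over $G$ preserves $a$ and changes the loss only by a constant, so
we may assume that $S$ is invariant. Invariant matrices have constant diagonal,
so among them the constraint is just $\tr\Sigma=n$. The gradient
$\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}$ is invariant, and at a real critical point
it therefore equals $\lambda I_n$ for some $\lambda\in\RR$. Multiplying by
$\Sigma$ on both sides and taking traces gives
$$
\Sigma=S+\lambda\Sigma^2,\qquad \lambda\tr(\Sigma^2)=n(1-a).
$$
If $a\le1$, then $\lambda\ge0$ and $\Sigma\succeq S\succ0$.

If $a\ge1$, then $\lambda\le0$, and $z\mapsto z-\lambda z^2$ is an increasing
bijection of $(0,\infty)$. Denote its inverse by $F_\lambda$. A positive definite
$\Sigma$ must equal $F_\lambda(S)$. For each $s>0$ the value $F_\lambda(s)$ is
strictly increasing in $\lambda\le0$, so at most one $\lambda$ satisfies
$\tr F_\lambda(S)=n$.
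\end{proof}

\paragraph{The unrestricted model}
Without symmetry the critical equation becomes $\Sigma=S+\Sigma\Lambda\Sigma$ with
$\Lambda$ diagonal. The trace no longer determines the signs of the multipliers,
and our argument does not apply. It would be interesting to find a comparably
simple condition on $S$ under which all real critical points of that model are
positive definite.

\end{document}
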